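# One Column at a Time: A Short Proof That the Cumulative LDOS Determines the Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts Kohn–Sham Hamiltonians can be trained through a physical observable, provided that the observable hides no part of the prediction error. Sun et al. (2026) proved that the cumulative local density of states (cumulative LDOS) is such an observable. At a non-degenerate reference, it determines the Hamiltonian and has an injective first-order response. It also contains the density as a slice, and its gradient persists under large energy errors. We give a simpler proof of all four statements. Finitely many energy derivatives of the cumulative LDOS, taken at one energy, isolate any chosen orbital. A trace then gives identifiability and the product rule gives injectivity, one column of the error at a time. The argument needs no perturbation theory of eigenpairs, no analytic continuation in energy and no independence theorem for exponential polynomials.

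## 1 Introduction

Kohn–Sham density functional theory (Kohn & Sham, 1965) describes the electrons of a molecule by a symmetric matrix, the Hamiltonian. Its eigenpairs give the orbital energies, the orbitals and the electron density. Neural networks can predict this matrix from the molecular geometry (Yu et al., 2023), and the training loss decides which of their errors are penalized. A loss built on the density alone misses errors in the orbital energies. Sun et al. (2026) therefore train through the cumulative LDOS, which records how the density builds up as an energy threshold rises.

Their main theorem (Theorem 3.5 in their paper) justifies this choice. Its two central claims are that the cumulative LDOS detects every error to first order and that it determines the Hamiltonian exactly. Their proof first establishes the linear independence of Gaussian steps and peaks, by analytic continuation and a theorem on exponential polynomials. It then inserts the Rayleigh–Schrödinger formulas for the first claim. For the second, it matches two spectra, counts multiplicities and reassembles the matrix.

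We work with one reference orbital at a time and isolate it with a *filter*, a polynomial times a fixed Gaussian. Either hypothesis then forces the corresponding column of the error to vanish. The paper contributes the following.

- **Tool.** The cumulative LDOS gives direct access to filtered Hamiltonians. The proof is a change of basis in a space of polynomials (Sec. 3.2).
- **Proof.** One filter construction yields both central claims, and one Gaussian integral yields both gradient formulas. This proves the full theorem (Sec. 3.3 and Appendix A).
- **By-product.** The argument for a given column needs only that column's level to be simple. The rest of the spectrum may be degenerate (Proposition 3.3).

## 2 Background

**Notation.** Matrices and vectors are real and set in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_i$ is the $i$th coordinate vector. A scalar added to a matrix stands for that multiple of the identity $\mathbf I$. Stars refer to the reference and hats to the prediction. We write $\Phi$ for the standard normal distribution function, and we fix a width $\sigma>0$ and a nonempty open energy interval $I$.

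**Hamiltonians and orbitals.** Let $\boldsymbol\phi=(\phi_1,\dots,\phi_n)^\top$ be linearly independent real Gaussian-type functions on $\mathbb R^3$. In particular, they are real-analytic and square-integrable. Their overlap matrix is $\mathbf S=\int\boldsymbol\phi\boldsymbol\phi^\top d\mathbf r$. A Hamiltonian is any symmetric $n\times n$ matrix $\mathbf H$. Its energies $\varepsilon_1\le\dots\le\varepsilon_n$ and orbitals $\psi_j=\mathbf c_j^\top\boldsymbol\phi$ are defined by

$$
\mathbf H\mathbf c_j=\varepsilon_j\mathbf S\mathbf c_j,\qquad \mathbf c_j^\top\mathbf S\mathbf c_k=\delta_{jk}. \tag{1}
$$

With $n_o<n$ occupied orbitals, the density is $\rho=2\sum_{j\le n_o}\psi_j^2$. The reference gap is $g=\varepsilon^\star_{n_o+1}-\varepsilon^\star_{n_o}$, and $\mu$ is its midpoint.

**The cumulative LDOS.** The observable is

$$
N[\mathbf H](\mathbf r,E)=\sum_{j=1}^n\psi_j(\mathbf r)^2\,\Phi\Big(\frac{E-\varepsilon_j}{\sigma}\Big). \tag{2}
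$$

The loss $\mathcal L_{\rm cum}$ is the mean square of $N[\hat{\mathbf H}]-N[\mathbf H^\star]$ over sample points and energies, with a fixed spatial weight. The density loss $\mathcal L_\rho$ is the mean square of $\hat\rho-\rho^\star$ over the same points, with the same weight. The peak-shaped LDOS has $e^{-x^2/2}$ in place of $\Phi(x)$.

**Mismatch of one level.** Move $\varepsilon_j$ by $\delta$, keeping all orbitals and all other energies fixed. The squared change of the observable at $\mathbf r$, integrated over energy, is $\psi_j(\mathbf r)^4$ times

$$
m_{\rm cum}(\delta)=\int_{\mathbb R}\Big[\Phi\Big(\frac x\sigma\Big)-\Phi\Big(\frac{x-\delta}\sigma\Big)\Big]^2dx
\quad\text{or}\quad
m_{\rm peak}(\delta)=\int_{\mathbb R}\big[\gamma(x)-\gamma(x-\delta)\big]^2dx,
$$

where $\gamma(x)=e^{-x^2/2\sigma^2}$. These are the two mismatches that Sun et al. compare.

## 3 Spectral Filters for Hamiltonian Errors

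We write the cumulative LDOS as a quadratic form (Sec. 3.1), use filters to isolate a column of the error (Sec. 3.2), and state the theorem (Sec. 3.3). All proofs are in Appendix A.

### 3.1 The cumulative LDOS as a quadratic form

Let $\mathbf C^\star$ be the invertible matrix with columns $\mathbf c_j^\star$. The reference orbitals form the vector $\mathbf v(\mathbf r)=\mathbf C^{\star\top}\boldsymbol\phi(\mathbf r)$, and they are orthonormal:

$$
\int\mathbf v\mathbf v^\top d\mathbf r=\mathbf I. \tag{3}
$$

Represent a Hamiltonian $\mathbf H$ by $\mathbf A=\mathbf C^{\star\top}\mathbf H\mathbf C^\star$. By (1), the vectors $\mathbf u_j=(\mathbf C^\star)^{-1}\mathbf c_j$ are orthonormal eigenvectors of $\mathbf A$ with eigenvalues $\varepsilon_j$, and $\psi_j=\mathbf u_j^\top\mathbf v$. Hence

$$
N[\mathbf H](\mathbf r,E)=\mathbf v(\mathbf r)^\top\,\Phi\Big(\frac{E-\mathbf A}{\sigma}\Big)\,\mathbf v(\mathbf r). \tag{4}
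$$

Since $\Phi$ is an everywhere convergent power series, (4) is jointly smooth in $\mathbf A$ and $E$.

The reference is represented by $\boldsymbol\Lambda=\operatorname{diag}(\varepsilon_1^\star,\dots,\varepsilon_n^\star)$, and the prediction error by $\boldsymbol\Delta=\mathbf C^{\star\top}(\hat{\mathbf H}-\mathbf H^\star)\mathbf C^\star$. Put

$$
\mathbf A_t=\boldsymbol\Lambda+t\boldsymbol\Delta,
$$

and let $N_t$ be the cumulative LDOS of $\mathbf A_t$. Thus $N_0=N[\mathbf H^\star]$ and $N_1=N[\hat{\mathbf H}]$. The *first-order response* $\dot N=\partial_tN_t|_{t=0}$ is linear in $\boldsymbol\Delta$.

### 3.2 From the cumulative LDOS to one column of the error

Fix $E_0\in I$ and let $w(x)=e^{-(x-E_0)^2/4\sigma^2}$. A *filter* is a function $F=qw$, where $q$ is a real polynomial.

**Lemma 3.1 (Filters are observable).** *For each filter $F$ there are constants $a_0,\dots,a_m$ such that, for every $\mathbf H$ and every $\mathbf r$,*

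$$
\|F(\mathbf A)\mathbf v(\mathbf r)\|^2=\sum_{k=0}^m a_k\,\partial_E^{k+1}N[\mathbf H](\mathbf r,E_0). \tag{5}
$$

We also need one spatial fact, which Sun et al. use as well.

**Lemma 3.2 (Products of orbitals).** *Let $\mathbf a,\mathbf b\in\mathbb R^n$. If $(\mathbf a^\top\mathbf v)(\mathbf b^\top\mathbf v)=0$ on $\mathbb R^3$, then $\mathbf a=\mathbf 0$ or $\mathbf b=\mathbf 0$.*

**Proposition 3.3 (One column at a time).** *Let $\varepsilon_i^\star$ be a simple eigenvalue of $\boldsymbol\Lambda$. Suppose that either (a) $N_1=N_0$ on $\mathbb R^3\times I$, or (b) $\dot N=0$ on $\mathbb R^3\times I$. Then $\boldsymbol\Delta\mathbf e_i=\mathbf 0$.*

The idea is to choose a filter $G$ that keeps only level $i$. Each hypothesis forces $G(\mathbf A_t)$ to fix $\mathbf e_i$: exactly at $t=1$ in case (a), and to first order in $t$ in case (b). In case (a), this makes $\mathbf e_i$ an eigenvector of the prediction with the correct energy. In case (b), the filter $(1+x-\varepsilon_i^\star)G(x)$ must fix $\mathbf e_i$ too, and the first-order effect of its extra factor is exactly $\boldsymbol\Delta\mathbf e_i$.

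### 3.3 Theoretical properties

**Theorem 3.4 (Sun et al., 2026, Theorem 3.5).** *Let the reference energies be pairwise distinct, and let $I$ be any nonempty open interval.*

*(i) Density slice. Suppose that $\mathbf H$ satisfies $\varepsilon_{n_o}+s\le E\le\varepsilon_{n_o+1}-s$ for some $s\ge0$. Then $N(\mathbf r,E)=\rho(\mathbf r)/2$, up to an error of at most $\frac12\operatorname{erfc}\big(s/(\sqrt2\sigma)\big)\psi_j(\mathbf r)^2$ from each orbital $j$. For $E=\mu$ and $s=g/2$, which the reference satisfies, the factor is $\frac12\operatorname{erfc}\big(g/(2\sqrt2\sigma)\big)$. Up to these errors in $N$, the $E=\mu$ slice of $\mathcal L_{\rm cum}$ is $\mathcal L_\rho/4$.*

*(ii) No blind sector. The map $\boldsymbol\Delta\mapsto\dot N|_{\mathbb R^3\times I}$ is injective on symmetric matrices. In particular, every diagonal and every off-diagonal entry of the error is visible to first order.*

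*(iii) Identifiability. The functions $N[\hat{\mathbf H}]$ and $N[\mathbf H^\star]$ agree on $\mathbb R^3\times I$ exactly when $\hat{\mathbf H}=\mathbf H^\star$.*

*(iv) Non-saturating gradient. For all $\delta\in\mathbb R$,*

$$
m_{\rm cum}'(\delta)=\operatorname{erf}\Big(\frac\delta{2\sigma}\Big),\qquad
m_{\rm peak}'(\delta)=\sqrt\pi\,\frac\delta\sigma\,e^{-\delta^2/4\sigma^2}.
$$

*As $\delta\to\pm\infty$, the first tends to $\pm1$, the second tends to $0$, and their ratio tends to infinity. At $|\delta|=4\sigma$, the profiles $m'_{\rm cum}$ and $m'_{\rm peak}/\sqrt\pi$ have moduli $\operatorname{erf}(2)>0.99$ and $4e^{-4}<0.08$, whose ratio lies between $13$ and $14$.*

Part (i) is stated in the precise form of Proposition B.4 of Sun et al., and part (iv) uses the normalization of their Proposition B.6.

**Implications.** Parts (ii) and (iii) are Proposition 3.3 applied to every column. The proposition also covers references with degenerate levels. There, an invisible error can only have entries $\Delta_{jk}$ for which both $\varepsilon_j^\star$ and $\varepsilon_k^\star$ are degenerate.

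## 4 Comparison with the Original Proof

The only earlier proof that we know is the one in Appendix B of Sun et al. (2026). Table 1 lists what each argument requires.

**Table 1.** Ingredients of the two proofs.

| step | Sun et al. (2026) | this paper |
|---|---|---|
| separating the levels | analytic continuation in $E$; independence of exponential polynomials with linear coefficients | expansion of a polynomial in a basis with one element of each degree |
| part (ii) | differentiability of eigenpairs and the Rayleigh–Schrödinger formulas, cited from Kato (1995) | the product rule, for two filters |
| part (iii) | matching of two spectra, a multiplicity count, and reconstruction of $\mathbf H$ | the trace of one projector |
| part (iv) | a Gaussian autocorrelation, differentiation under an improper integral, and a second Gaussian identity | the autocorrelation and Fubini's theorem |
| part (i), Lemma 3.2, difference of squares | elementary | unchanged |

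The largest saving is in part (ii). No eigenvalue or eigenvector is differentiated, and diagonal and off-diagonal errors are removed by the same equation. Beyond calculus, Appendix A uses only the spectral theorem for symmetric matrices and the identity theorem for real-analytic functions.

## 5 Related Work

**Hamiltonians from local spectra.** Theorem 3.4 is due to Sun et al. (2026). We keep their proof of part (i), their computation of the peak mismatch, Lemma 3.2, and their factorization of a difference of squared orbitals. Paul et al. (2025) recover lattice potentials from the LDOS with neural networks. Ferretti & Marzari (2025) prove a correspondence between occupied spectral densities and local dynamical potentials. In a finite basis, Harriman (1986) showed that recovering a density matrix from a density depends on the linear independence of products of basis functions. Neither proof of Theorem 3.4 assumes that independence.

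**Gaussian mixtures.** At a fixed point $\mathbf r$, (2) is a multiple of the distribution function of a Gaussian mixture. Identifiability of such mixtures goes back to Teicher (1963), and its differentiated version to Chen (1995). Hermite polynomials, moments and interpolation are standard tools there (Lindsay, 1989; Wu & Yang, 2020). Nguyen et al. (2026) use polynomial test functions to prove both identification and injectivity of the differential. Lemma 3.1 adapts these ideas to matrices.

**Filters and phase retrieval.** Writing a spectral projector as an interpolating function of a matrix is classical, as is the product rule for matrix functions (Higham, 2008). Spectral filters also underlie filter diagonalization (Wall & Neuhauser, 1995). Lemma 3.2 is the complement property of real phase retrieval (Balan et al., 2006). What we add is the column-wise argument of Proposition 3.3, in particular the comparison of two filters that replaces perturbation theory.

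## 6 Conclusion

The completeness of the cumulative LDOS can be verified one orbital at a time. Energy derivatives supply a filter for that orbital, and a trace or the product rule then eliminates its column of the error. With two short scalar calculations, this proves the whole theorem of Sun et al. Appendix B describes the limits of the result.

## Appendix A: Proofs

### A.1 The two lemmas

**Proof of Lemma 3.1.** The first $E$-derivative of $\Phi((E-x)/\sigma)$ at $E_0$ is $w(x)^2/(\sqrt{2\pi}\sigma)$. Each further derivative acts as $-\partial_x$ and raises the degree of the polynomial prefactor by one. Therefore

$$
\partial_E^{k+1}\Phi\Big(\frac{E-x}\sigma\Big)\Big|_{E=E_0}=h_k(x)\,w(x)^2,\qquad\deg h_k=k.
$$

These rescaled Hermite polynomials $h_k$ form a basis of all polynomials. Given $F=qw$, write $q^2=\sum_{k=0}^m a_kh_k$. By (4), the right side of (5) is then $\mathbf v^\top F(\mathbf A)^2\mathbf v=\|F(\mathbf A)\mathbf v\|^2$. ∎

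**Proof of Lemma 3.2.** If $\mathbf a\ne\mathbf 0$, then $\mathbf a^\top\mathbf v$ is nonzero on some ball, by (3) and continuity. The real-analytic function $\mathbf b^\top\mathbf v$ vanishes on that ball, hence on $\mathbb R^3$. Now (3) gives $\mathbf b=\mathbf 0$. ∎

### A.2 One column of the error

**Proof of Proposition 3.3.** Write $\varepsilon=\varepsilon_i^\star$ and $\mathbf e=\mathbf e_i$. Define the filter

$$
G(x)=\frac{w(x)}{w(\varepsilon)}\prod_\lambda\frac{x-\lambda}{\varepsilon-\lambda},
$$

where $\lambda$ runs over the eigenvalues of $\mathbf A_0$ and $\mathbf A_1$ that differ from $\varepsilon$. Then $G(\mathbf A_0)=\mathbf e\mathbf e^\top$, because $\varepsilon$ is simple, and $\mathbf P=G(\mathbf A_1)$ is the orthogonal projector onto $\ker(\mathbf A_1-\varepsilon)$.

*Case (a).* Lemma 3.1 gives $\|\mathbf P\mathbf v\|^2=(\mathbf e^\top\mathbf v)^2$ on $\mathbb R^3$. Integrating with (3) gives $\operatorname{tr}\mathbf P=1$. So $\mathbf P=\mathbf u\mathbf u^\top$ with $\|\mathbf u\|=1$ and $\mathbf A_1\mathbf u=\varepsilon\mathbf u$, and

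$$
0=(\mathbf u^\top\mathbf v)^2-(\mathbf e^\top\mathbf v)^2=\big((\mathbf u-\mathbf e)^\top\mathbf v\big)\big((\mathbf u+\mathbf e)^\top\mathbf v\big).
$$

By Lemma 3.2, $\mathbf u=\pm\mathbf e$. Thus $\mathbf A_1\mathbf e=\varepsilon\mathbf e=\mathbf A_0\mathbf e$, which says that $\boldsymbol\Delta\mathbf e=\mathbf 0$.

*Case (b).* Let $F$ be any filter with $F(\mathbf A_0)=\mathbf e\mathbf e^\top$. Since $F$ is an everywhere convergent power series, $F(\mathbf A_t)=\mathbf e\mathbf e^\top+t\mathbf D+O(t^2)$ with $\mathbf D$ symmetric. Apply (5) to $\mathbf A_t$ and differentiate at $t=0$. Derivatives in $t$ and $E$ commute by smoothness, so the right side becomes $\sum_ka_k\partial_E^{k+1}\dot N(\mathbf r,E_0)=0$. On the left, the product rule gives

$$
2\,(\mathbf e^\top\mathbf v)\big((\mathbf D\mathbf e)^\top\mathbf v\big)=0\quad\text{on }\mathbb R^3.
$$

By Lemma 3.2, $\mathbf D\mathbf e=\mathbf 0$, that is, $F(\mathbf A_t)\mathbf e=\mathbf e+O(t^2)$.

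Both $G$ and $\tilde G(x)=(1+x-\varepsilon)G(x)$ are filters of this kind. Since $(\mathbf A_t-\varepsilon)\mathbf e=t\boldsymbol\Delta\mathbf e$, we obtain

$$
\mathbf e+O(t^2)=\tilde G(\mathbf A_t)\mathbf e=(1+\mathbf A_t-\varepsilon)\,G(\mathbf A_t)\mathbf e=\mathbf e+t\boldsymbol\Delta\mathbf e+O(t^2).
$$

Hence $\boldsymbol\Delta\mathbf e=\mathbf 0$. ∎

### A.3 Properties of the cumulative LDOS

**Proof of Theorem 3.4.**

*(i)* The weight $\Phi((E-\varepsilon_j)/\sigma)$ is within $\Phi(-s/\sigma)=\frac12\operatorname{erfc}\big(s/(\sqrt2\sigma)\big)$ of $1$ for $j\le n_o$, and within the same distance of $0$ for $j>n_o$. Multiply by $\psi_j^2$ and sum. Replacing $N(\cdot,\mu)$ by $\rho/2$ in the loss gives $\mathcal L_\rho/4$.

*(ii), (iii)* All reference levels are simple, so Proposition 3.3 applies to every column. If $\dot N=0$ on $\mathbb R^3\times I$, then $\boldsymbol\Delta=\mathbf 0$, which proves (ii) by linearity. If $N_1=N_0$ there, then again $\boldsymbol\Delta=\mathbf 0$, and $\hat{\mathbf H}=\mathbf H^\star$ because $\mathbf C^\star$ is invertible. The converse in (iii) is trivial.

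*(iv)* Completing the square gives

$$
K(s):=\int_{\mathbb R}\gamma(x)\gamma(x-s)\,dx=\sqrt\pi\,\sigma\,e^{-s^2/4\sigma^2}.
$$

The difference of steps in $m_{\rm cum}$ equals $(\sqrt{2\pi}\sigma)^{-1}\int_0^\delta\gamma(x-s)\,ds$. Expanding the squares and using Fubini's theorem,

$$
m_{\rm peak}(\delta)=2K(0)-2K(\delta),\qquad
m_{\rm cum}(\delta)=\frac1{2\pi\sigma^2}\int_0^\delta\!\!\int_0^\delta K(s-s')\,ds\,ds'.
$$

So $m_{\rm peak}'=-2K'$, as stated. Since $K$ is even,

$$
m_{\rm cum}'(\delta)=\frac1{\pi\sigma^2}\int_0^\delta K(s)\,ds=\operatorname{erf}\Big(\frac\delta{2\sigma}\Big).
$$

The limits follow from these formulas. The numerical bounds follow from $54<e^4<55$ and

$$
0<1-\operatorname{erf}(2)\le\frac1{\sqrt\pi}\int_2^\infty x\,e^{-x^2}dx=\frac{e^{-4}}{2\sqrt\pi}<0.01. \qquad ∎
$$

## Appendix B: Limitations

As in Sun et al., parts (ii) and (iii) concern exact values of $N$ on $\mathbb R^3\times I$. The coefficients in (5) can be very large, so the proof gives no useful stability bound. It makes no claim about the finite grid used in training.

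Non-degeneracy cannot be dropped from the theorem. Sun et al. note a linear relation among the products of two $p$ shells on one atom, and it yields a counterexample. Take the basis $(xR_1,yR_1,xR_2,yR_2)$, with radial Gaussian combinations $R_1,R_2$ chosen so that $\mathbf S=\mathbf I$. Let $\mathbf X$ have entries $X_{14}=X_{41}=1$ and $X_{23}=X_{32}=-1$, and zeros elsewhere. Then $\mathbf X^2=\mathbf I$ and $\boldsymbol\phi^\top\mathbf X\boldsymbol\phi=0$, so

$$
N[t\mathbf X](\mathbf r,E)=\tfrac12\Big[\Phi\Big(\frac{E-t}\sigma\Big)+\Phi\Big(\frac{E+t}\sigma\Big)\Big]\|\boldsymbol\phi(\mathbf r)\|^2.
$$

This is even in $t$. Hence (iii) fails at the degenerate reference $\mathbf X$, and (ii) fails at the degenerate reference $\mathbf 0$.
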